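\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathbf{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Short Proofs for Momentum in Stochastic Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasi-hyperbolic momentum (QHM) contains the stochastic gradient, heavy ball and Nesterov methods as special cases. Gitman, Lang, Zhang and Xiao studied its almost sure convergence and determined its stability region and convergence rate on quadratics. We give short, self-contained proofs. Convergence with vanishing momentum follows from one exact change of variables and the mean value theorem, under weaker hypotheses and with a stronger conclusion. The rate theorem follows from comparing one quadratic polynomial with two others, without a stability criterion. We also show that the original theorem for momentum tending to one is false as stated, and we prove a corrected version that allows unbounded noise.
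\end{abstract}

\section{Introduction}
Consider the stochastic optimization problem
\[
\min_{x\in\R^n}\ F(x)=\E_\zeta\bigl[f(x,\zeta)\bigr],
\]
where at step $k$ we observe only an unbiased estimate $g^k$ of $\nabla F(x^k)$. Stochastic gradient descent (SGD) moves along $-g^k$, while momentum methods also use an average $d^k$ of past estimates. The QHM method of Ma and Yarats~\cite{MY} mixes the two directions:
\begin{equation}\label{eq:qhm}
\begin{split}
d^k&=(1-\beta_k)g^k+\beta_kd^{k-1},\\
x^{k+1}&=x^k-\alpha_k\bigl[(1-\nu_k)g^k+\nu_kd^k\bigr].
\end{split}
\end{equation}
The choices $\nu_k=0$, $\nu_k=1$ and $\nu_k=\beta_k$ give SGD, the normalized stochastic heavy ball method (SHB), and a form of Nesterov's accelerated gradient method (NAG).

Gitman, Lang, Zhang and Xiao~\cite{GLZX} gave a unified analysis of~\eqref{eq:qhm}. Its two principal results are an almost sure convergence theorem for nonconvex $F$ (their Theorem~1) and an exact description of the stability region and rate for quadratic $F$ (their Theorem~3). Each takes several pages to prove. We prove both at full strength in about half a page each, and we also treat the three other theorems in the body of that paper.

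We keep the theorem numbering and the conventions of~\cite{GLZX}. The parameters $\alpha_k>0$, $\beta_k\in[0,1)$ and $\nu_k\in[0,1]$ are nonrandom, and $d^{-1}=0$.

\subsection{Contributions and outline}
\begin{itemize}
\item Section~\ref{sec:conv} treats almost sure convergence. A shift of the iterates removes the momentum term exactly, for every admissible schedule. This replaces the truncation, the descent lemma with its two-case subsequence analysis, and the conditional Borel--Cantelli argument of~\cite{GLZX}. It also makes the hypothesis $\beta_k\to0$ unnecessary. For $\beta_k\to1$, we give a counterexample to Theorem~2 of~\cite{GLZX} and a corrected statement.
\item Section~\ref{sec:rate} treats the stability region and the rate. The key fact is that only the extreme eigenvalues of the Hessian matter. We obtain it from one observation about real roots and one about nonreal roots.
\item Section~\ref{sec:stat} recovers the expansions of the stationary covariance. This part uses standard tools and is included for completeness.
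\end{itemize}
The proofs are in the appendices and use no result of~\cite{GLZX}. Beyond elementary calculus, linear algebra and integration, they rely on two textbook facts. First, a series of martingale differences with summable second moments converges almost surely~\cite[Section~12.1]{Wil}. Second, $\|T^k\|^{1/k}$ tends to the spectral radius $\rho(T)$ for every square matrix $T$ (Gelfand's formula).

\section{Related work}

\textbf{Asymptotic convergence}\hspace{0.5em}
The proofs in~\cite{GLZX} adapt two separate techniques, due to Ruszczy\'nski and Syski for $\beta_k\to0$ and to Gupal and Bazhenov for $\beta_k\to1$. Imaizumi and Iiduka~\cite{II} prove $\liminf_k\E\|\nabla F(x^k)\|=0$ for QHM in two regimes. One requires $\sum\nu_k\beta_k<\infty$. The other requires the step size conditions of our Theorem~\ref{thm:2} and growing batch sizes.

Shifting the iterate along the momentum is a standard device for constant momentum~\cite{YLL}. Liu and Yuan~\cite{LY} obtain almost sure convergence by combining it with a Lyapunov function in position and velocity and the Robbins--Siegmund theorem. Sebbouh, Gower and Defazio~\cite{SGD} use a time-varying shift for convex problems. Vidyasagar~\cite{Vid} shows that their forward recursion for the shift can blow up or produce negative steps, and he uses an asymptotic decoupling instead. The results of~\cite{LY,Vid} allow unbounded gradients and more general noise, which we do not. However, for the heavy ball method they keep the coefficient of $x^k-x^{k-1}$ below one. In~\eqref{eq:qhm} with $\nu_k=1$, this coefficient is $\beta_k\alpha_k/\alpha_{k-1}$, which Theorem~1 of~\cite{GLZX} allows to be unbounded.

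The closest idea to ours is due to Wang, Malladi, Wang, Lyu and Li~\cite{WMWLL}. They compare SHB with SGD in the small learning rate limit, using an auxiliary trajectory and learning rates averaged over the \emph{future} schedule. For $\nu_k=1$, our effective steps $a_k$ are exactly their averaged rates. Our contribution is to show that this device, extended to QHM, gives almost sure convergence directly from summability conditions, with no regularity of the schedule and no Lyapunov function beyond $F$.

\textbf{Local convergence rate}\hspace{0.5em}
The reduction to $2\times2$ blocks and the optimal heavy ball parameters are due to Polyak~\cite{Pol}. In~\cite{GLZX}, the roots of each block are analyzed through radicals, sign cases and derivatives. The shortest earlier argument we know is that of Van Scoy and Lessard~\cite{VSL} and Mohammadi, Razaviyayn and Jovanovi\'c~\cite{MRJ} for general two-step methods. They invoke the Jury stability criterion, rescale it to an arbitrary radius, and observe that the resulting inequalities are affine in the Hessian eigenvalue. We keep their observation about affine dependence but need neither the criterion nor its rescaling. The saving is large relative to~\cite{GLZX} and modest relative to~\cite{VSL,MRJ}.

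\textbf{Stationary analysis}\hspace{0.5em}
Exact steady-state variances of two-step methods are computed in~\cite{VSL,MRJ}. We use the classical Yule--Walker equations and claim no novelty for that computation.

\section{Asymptotic convergence}\label{sec:conv}
We work under the assumptions of~\cite{GLZX}. Let $\E_k$ denote expectation conditioned on $x^0,g^0,\dots,g^{k-1}$.

\begin{assumption}\label{as:1}
There are constants $L,F_*,G,C$ with the following properties.
\begin{enumerate}
\item $F$ is differentiable and $\nabla F$ is $L$-Lipschitz.
\item $F(x)\ge F_*$ and $\|\nabla F(x)\|\le G$ for all $x$.
\item $g^k=\nabla F(x^k)+\xi^k$, where $\E_k[\xi^k]=0$ and $\E_k\|\xi^k\|^2\le C$ almost surely (a.s.).
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:1}
Suppose that Assumption~\ref{as:1} holds and
\[
\sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty,\qquad \bar\beta=\sup_k\beta_k<1.
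\]
Then, almost surely,
\begin{equation}\label{eq:concl}
F(x^k)\ \text{has a finite limit}\qquad\text{and}\qquad\liminf_{k\to\infty}\|\nabla F(x^k)\|=0.
\end{equation}
\end{theorem}

Theorem~1 of~\cite{GLZX} also assumes $\beta_k\to0$. It concludes that $\liminf_k\|\nabla F(x^k)\|=0$ and that $\limsup_kF(x^k)$ is attained along a subsequence on which the gradient tends to zero. Both claims follow from~\eqref{eq:concl}, since all subsequences of $F(x^k)$ have the same limit. The original proof handles a modified algorithm that discards the momentum when it is large. Ours applies to~\eqref{eq:qhm} itself.

The idea is as follows. Over all future steps, the stored vector $d^{k-1}$ will move the iterate by $-c_kd^{k-1}$, where $c_k$ depends only on the schedule. If we make this move in advance, the resulting point $y^k=x^k-c_kd^{k-1}$ changes only by a multiple of $g^k$ at each step, and it can be analyzed like SGD. The same argument allows the momentum to approach one.

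\begin{theorem}\label{thm:2}
Suppose that Assumption~\ref{as:1} holds and
\[
\sum_k\alpha_k=\infty,\qquad\sum_k\frac{\alpha_k^2}{1-\beta_k}<\infty.
\]
Then~\eqref{eq:concl} holds almost surely.
\end{theorem}

Theorem~2 of~\cite{GLZX} asserts that $\liminf_k\|\nabla F(x^k)\|=0$ when the noise is bounded and
\begin{equation}\label{eq:old}
\sum_k\alpha_k=\infty,\qquad\sum_k(1-\nu_k\beta_k)^2<\infty,\qquad\sum_k\frac{\alpha_k^2}{1-\nu_k\beta_k}<\infty,\qquad\beta_k\to1.
\end{equation}
We do not prove that statement, because it is false.

\begin{prop}\label{prop:counter}
There is a noiseless one-dimensional instance satisfying Assumption~\ref{as:1} and~\eqref{eq:old} for which $F(x^k)\to\infty$ and $|F'(x^k)|\to1$.
\end{prop}

The proof in~\cite{GLZX} uses $\nu_k\beta_k$ in place of $\beta_k$ in the recursion for $d^k$. It therefore analyzes SHB with momentum $\nu_k\beta_k$, and Theorem~\ref{thm:2} covers that algorithm under~\eqref{eq:old}. Theorem~\ref{thm:2} also gives the original assertion whenever $1-\nu_k=O(1-\beta_k)$, because then $1-\nu_k\beta_k=O(1-\beta_k)$. This includes SHB and NAG. Neither bounded noise nor the second condition in~\eqref{eq:old} is needed. Appendix~\ref{app:conv} contains the proofs for this section.

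\section{Stability region and local convergence rate}\label{sec:rate}
Now fix $\theta=(\alpha,\beta,\nu)$ with $\alpha>0$, $0\le\beta<1$ and $0\le\nu\le1$. Let $F$ be a quadratic with positive definite Hessian $A$ and minimizer $x_*$, so that $\nabla F(x)=A(x-x_*)$. Without noise, the state $z^k=[d^{k-1};\,x^k-x_*]$ satisfies $z^{k+1}=Tz^k$, where
\[
T=\begin{bmatrix}\beta I&(1-\beta)A\\-\alpha\nu\beta I&I-\alpha(1-\nu\beta)A\end{bmatrix}.
\]
In an eigenbasis of $A$, the matrix $T$ splits into one $2\times2$ block for each eigenvalue $\lambda$. Taking the trace and determinant of this block gives its characteristic polynomial
\begin{equation}\label{eq:p}
p_\lambda(t)=t^2-C_1t+C_2,\qquad C_1=1+\beta-\alpha\lambda(1-\nu\beta),\qquad C_2=\beta-\alpha\lambda\beta(1-\nu).
\end{equation}
By the quadratic formula, the largest modulus of a root of $p_\lambda$ is
\[
r(\theta,\lambda)=\begin{cases}\frac12\Bigl(|C_1|+\sqrt{C_1^2-4C_2}\Bigr)&\text{if }C_1^2\ge4C_2,\\[1ex] \sqrt{C_2}&\text{otherwise.}\end{cases}
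\]

\begin{theorem}\label{thm:3}
Let the eigenvalues of $A$ lie in $[\mu,L]$, where $\mu>0$. Put $\kappa=L/\mu$ and $R=\max\{r(\theta,\mu),r(\theta,L)\}$.
\begin{enumerate}
\item We have $\rho(T)\le R$, with equality when $\mu$ and $L$ are the extreme eigenvalues of $A$. There are $\epsilon_k\ge0$ with $\epsilon_k\to0$ such that, for every $x^0$, the noiseless iterates satisfy
\[
\|x^k-x_*\|\le(R+\epsilon_k)^k\,\|x^0-x_*\|.
\]
\item We have $R<1$ if and only if
\begin{equation}\label{eq:stab}
\alpha<\frac{2(1+\beta)}{L\bigl(1+\beta(1-2\nu)\bigr)}.
\end{equation}
\item The optimal rate depends only on $\kappa$. Specifically, $\min_\theta R=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:rate}, never uses the explicit formula for $r$.

\section{Stationary analysis}\label{sec:stat}
Keep $\theta$ fixed and assume~\eqref{eq:stab}. Let $F(x)=\frac12x^TAx$ and $g^k=Ax^k+\xi^k$, where the $\xi^k$ are i.i.d.\ with mean zero and covariance $\Sigma_\xi$. The error terms below refer to $\alpha\to0$ with $\beta$, $\nu$, $A$ and $\Sigma_\xi$ fixed.

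\begin{theorem}\label{thm:4}
The iterates converge in distribution to a stationary law whose covariance $\Sigma_x$ satisfies
\[
A\Sigma_x+\Sigma_xA=\alpha\Sigma_\xi+O(\alpha^2).
\]
\end{theorem}

The statement in~\cite{GLZX} has $\alpha A\Sigma_\xi$ on the right. This is a misprint, as the proof there arrives at the formula above.

\begin{theorem}\label{thm:5}
In the same setting,
\[
\tr(A\Sigma_x)=\frac\alpha2\tr(\Sigma_\xi)+\frac{\alpha^2}4K\,\tr(A\Sigma_\xi)+O(\alpha^3),\qquad
K=1+\frac{2\nu\beta}{1-\beta}\left(\frac{2\nu\beta}{1+\beta}-1\right).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:stat}.

\section{Conclusion}
The analysis of QHM rests on two facts. A shift determined by the future schedule removes the momentum term exactly, and the characteristic polynomial is affine in the curvature. The first gives almost sure convergence in both momentum regimes, under step size conditions that do not involve $\nu_k$. The second reduces the rate and the stability region to the two extreme eigenvalues. The shift requires a nonrandom schedule, as assumed in~\cite{GLZX}, so our argument does not cover parameters chosen adaptively from the data.

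\appendix
\section*{Appendix}

\section{Asymptotic Convergence Proofs}\label{app:conv}
Put $M^2=G^2+C$. Assumption~\ref{as:1} gives $\E\|g^k\|^2\le M^2$. Since $d^k$ is a nonrandom convex combination of $0,g^0,\dots,g^k$, we also have $\E\|d^k\|^2\le M^2$.

\begin{proof}[Proof of Theorem~\ref{thm:1}]
\emph{Step 1: remove the momentum.} Define
\[
c_k=\sum_{j\ge k}\alpha_j\nu_j\,\beta_k\beta_{k+1}\cdots\beta_j,\qquad
a_k=\alpha_k(1-\nu_k\beta_k)+(1-\beta_k)c_{k+1},\qquad
y^k=x^k-c_kd^{k-1}.
\]
Since $c_k\le\sum_{i\ge0}\bar\beta^{\,i}\alpha_{k+i}$, the triangle inequality in $\ell^2$ gives $\sum c_k^2\le(1-\bar\beta)^{-2}\sum\alpha_k^2<\infty$. Hence $\E\sum\|x^k-y^k\|^2\le M^2\sum c_k^2<\infty$. Together with $(1-\bar\beta)\alpha_k\le a_k\le\alpha_k+c_{k+1}$, this shows that
\begin{equation}\label{eq:three}
\sum_ka_k=\infty,\qquad\sum_ka_k(a_k+c_k)<\infty,\qquad x^k-y^k\to0\ \text{ a.s.}
\end{equation}
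By definition $c_k=\beta_k(\alpha_k\nu_k+c_{k+1})$, so~\eqref{eq:qhm} gives
\begin{equation}\label{eq:sgd}
\begin{split}
y^{k+1}&=x^k-\alpha_k\bigl[(1-\nu_k\beta_k)g^k+\nu_k\beta_kd^{k-1}\bigr]-c_{k+1}\bigl[(1-\beta_k)g^k+\beta_kd^{k-1}\bigr]\\
&=y^k-a_kg^k.
\end{split}
\end{equation}

\emph{Step 2: sum the changes in $F$.} The segment from $y^k$ to $y^{k+1}$ lies within distance $c_k\|d^{k-1}\|+a_k\|g^k\|$ of $x^k$. By the mean value theorem,
\[
F(y^{k+1})-F(y^k)=-a_k\langle\nabla F(x^k),g^k\rangle+w_k,\qquad
|w_k|\le La_k\|g^k\|\bigl(c_k\|d^{k-1}\|+a_k\|g^k\|\bigr).
\]
Summing over $k<N$ gives
\[
F(y^N)+\sum_{k<N}a_k\|\nabla F(x^k)\|^2=F(y^0)-\sum_{k<N}a_k\langle\nabla F(x^k),\xi^k\rangle+\sum_{k<N}w_k.
\]
By~\eqref{eq:three}, both series on the right converge a.s. Indeed, the first consists of martingale differences with second moments at most $G^2Ca_k^2$, and the second satisfies $\E|w_k|\le LM^2a_k(a_k+c_k)$ by Cauchy--Schwarz.

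Since $F\ge F_*$, the nonnegative series on the left converges a.s., and hence so does $F(y^N)$. Now $\sum a_k=\infty$ forces $\liminf_k\|\nabla F(x^k)\|=0$. Finally, $F(x^k)$ converges because $|F(x^k)-F(y^k)|\le G\|x^k-y^k\|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Identity~\eqref{eq:sgd} and Step~2 use only the finiteness of $c_k$ and~\eqref{eq:three}, so it suffices to check these. Put $\delta_k=1-\beta_k$, $s_k=\alpha_k^2/\delta_k$ and $P_{k,j}=\beta_k\cdots\beta_{j-1}$, with $P_{k,k}=1$. The sums
\[
\sum_{j\ge k}\delta_jP_{k,j}=\sum_{j\ge k}(P_{k,j}-P_{k,j+1}),\qquad
\sum_{k<j}\delta_kP_{k+1,j}=\sum_{k<j}(P_{k+1,j}-P_{k,j})
\]
telescope and are at most one. As $c_k\le\sum_{j\ge k}\alpha_jP_{k,j}$, Cauchy--Schwarz and the first bound give $c_k^2\le\sum_{j\ge k}s_jP_{k,j}$. Thus $c_k$ is finite and tends to zero. The second bound then gives the Hardy-type inequality
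\begin{equation}\label{eq:hardy}
\sum_k\delta_kc_{k+1}^2\le\sum_js_j\sum_{k<j}\delta_kP_{k+1,j}\le\sum_js_j<\infty.
\end{equation}

We have $a_k+c_k=\alpha_k+c_{k+1}$. Therefore $\sum_{k<N}a_k=\sum_{k<N}\alpha_k+c_N-c_0\to\infty$, and
\[
a_k(a_k+c_k)\le(\alpha_k+\delta_kc_{k+1})(\alpha_k+c_{k+1})\le\delta_k\bigl(\alpha_k/\delta_k+c_{k+1}\bigr)^2\le2s_k+2\delta_kc_{k+1}^2,
\]
which is summable.

It remains to show that $Z_k=\|x^k-y^k\|^2=c_k^2\|d^{k-1}\|^2$ tends to zero a.s. Expanding $\|d^k\|^2$ and using $\beta_kc_{k+1}\le c_k$, we get
\[
Z_{k+1}\le Z_k+\delta_kc_{k+1}^2\bigl(2\|d^{k-1}\|\|g^k\|+\|g^k\|^2\bigr).
\]
The last term has expectation at most $3M^2\delta_kc_{k+1}^2$, so it is a.s.\ summable by~\eqref{eq:hardy}. A nonnegative sequence with summable upward increments converges. Its limit here is zero by Fatou's lemma, because $\E Z_k\le M^2c_k^2\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
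Take $F(x)=\sqrt{1+x^2}$, $\xi^k=0$, $x^0=1$ and
\[
\alpha_k=\frac1{k+1},\qquad\nu_k=1-(k+1)^{-3/4},\qquad\beta_0=0,\qquad\beta_k=1-2^{-k-3}\quad(k\ge1).
\]
Assumption~\ref{as:1} holds with $L=G=1$, and~\eqref{eq:old} holds because $1-\nu_k\beta_k\sim k^{-3/4}$. Since $|g^k|\le1$ and $|d^k|\le1$, we have $|d^k-d^{k-1}|\le2(1-\beta_k)$. As $d^0=1/\sqrt2$, it follows that $d^k\ge1/\sqrt2-1/4>0.45$ for all $k\ge0$. Since $\nu_k\to1$, we get $x^{k+1}\le x^k-0.4\,\alpha_k$ for all large $k$. Hence $x^k\to-\infty$, which gives both claims.
\end{proof}

\section{Local Convergence Rate Proofs}\label{app:rate}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
\emph{Part 1.} Let $\lambda\in[\mu,L]$. By~\eqref{eq:p}, $p_\lambda$ is a convex combination of $p_\mu$ and $p_L$. These two monic quadratics are positive at every real $t$ with $|t|>R$, so $p_\lambda$ has no real root there. A nonreal root $t$ of $p_\lambda$ satisfies
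\[
|t|^2=p_\lambda(0)\le\max\{p_\mu(0),p_L(0)\}\le R^2,
\]
because the constant term is the product of the roots. Thus $\rho(T)\le R$, with equality if $\mu$ and $L$ are eigenvalues of $A$.

Since $d^{-1}=0$, we have $\|x^k-x_*\|\le\|T^k\|\,\|x^0-x_*\|$. Take $\epsilon_0=0$ and $\epsilon_k=\max\{0,\|T^k\|^{1/k}-R\}$, which tends to zero by Gelfand's formula.

\emph{Part 2.} Put $m=1+\beta(1-2\nu)>0$. For every $\lambda>0$,
\begin{equation}\label{eq:values}
p_\lambda(0)\le\beta<1,\qquad p_\lambda(1)=\alpha\lambda(1-\beta)>0,\qquad p_\lambda(-1)=2(1+\beta)-\alpha\lambda m.
\end{equation}
If~\eqref{eq:stab} fails, then $p_L(-1)\le0$, so $p_L$ has a root in $(-\infty,-1]$ and $R\ge1$. If~\eqref{eq:stab} holds, then $p_\lambda(\pm1)>0$ for $\lambda\in\{\mu,L\}$. A root of modulus at least one would then come with a second root, namely its conjugate or another real root beyond the same endpoint of $[-1,1]$. Their product would be at least one, contradicting $p_\lambda(0)<1$.

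\emph{Part 3.} Put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. If $R<1$, then factoring the two polynomials gives
\[
\kappa=\frac{p_L(1)}{p_\mu(1)}\le\frac{(1+R)^2}{(1-R)^2}.
\]
Hence $R\ge q$ for every $\theta$. Polyak's choice $\nu=1$, $\beta=q^2$, $\alpha=1/\sqrt{\mu L}$ gives $p_\mu(t)=(t-q)^2$ and $p_L(t)=(t+q)^2$, so it attains $R=q$.
\end{proof}

\section{Stationary Distribution Proofs}\label{app:stat}
With noise, $z^{k+1}=Tz^k+S\xi^k$, where $S=[(1-\beta)I;\,-\alpha(1-\nu\beta)I]$. Extend the i.i.d.\ noise to all integer times. Since $\rho(T)<1$, the series $\sum_{j\ge0}T^jS\xi^{k-1-j}$ converges in $L^2$ and defines a stationary solution. Its difference from any other solution is multiplied by $T$ at each step and so tends to zero. This proves convergence in distribution, and from now on we work with the stationary solution.

\begin{proof}[Proof of Theorem~\ref{thm:5}]
Work in one coordinate of an orthonormal eigenbasis of $A$, with eigenvalue $\lambda$ and noise variance $\sigma^2$. Eliminating $d^k$ from~\eqref{eq:qhm} gives
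\[
x^{k+1}-C_1x^k+C_2x^{k-1}=-\frac\alpha2\bigl[(1-\beta)(\xi^k+\xi^{k-1})+m(\xi^k-\xi^{k-1})\bigr].
\]
Let $u^k$ be the stationary solution of $u^{k+1}=C_1u^k-C_2u^{k-1}+\xi^k$. By linearity and stability,
\begin{equation}\label{eq:xu}
x^k=-\frac\alpha2\bigl[(1-\beta)(u^k+u^{k-1})+m(u^k-u^{k-1})\bigr].
\end{equation}
Put $\gamma_i=\E[u^ku^{k-i}]$. Multiplying the recursion for $u$ by $u^k$, and separately squaring it, gives
\[
(1+C_2)\gamma_1=C_1\gamma_0,\qquad\gamma_0=(C_1^2+C_2^2)\gamma_0-2C_1C_2\gamma_1+\sigma^2.
\]
The solution is $\gamma_0\pm\gamma_1=\sigma^2/\bigl((1-C_2)\,p_\lambda(\pm1)\bigr)$. The variables $u^k\pm u^{k-1}$ are uncorrelated and have variances $2(\gamma_0\pm\gamma_1)$. So~\eqref{eq:values} and~\eqref{eq:xu} yield
\begin{align*}
\lambda\,\E[(x^k)^2]&=\frac{\alpha\sigma^2}{2(1-C_2)}\left(1-\beta+\frac{\alpha\lambda m^2}{2(1+\beta)-\alpha\lambda m}\right)\\
&=\frac{\alpha\sigma^2}2+\frac{\alpha^2\lambda\sigma^2}4\left(\frac{m^2}{1-\beta^2}-\frac{2\beta(1-\nu)}{1-\beta}\right)+O(\alpha^3).
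\end{align*}
Substituting $m=1+\beta-2\nu\beta$ shows that the last bracket equals $K$. Summing over the coordinates proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:4}]
Theorem~\ref{thm:5} gives $\Sigma_x=O(\alpha)$, so $g^k$ and $d^k$ have second moments of order $O(1)$. Let $W=\E[x^k(d^{k-1})^T]$. By stationarity and~\eqref{eq:qhm},
\[
W=\E[x^{k+1}(d^k)^T]=\E[x^k(d^k)^T]+O(\alpha)=(1-\beta)\Sigma_xA+\beta W+O(\alpha),
\]
so $W=O(\alpha)$. For constant parameters, \eqref{eq:sgd} reads $y^{k+1}=y^k-\alpha g^k$, where $y^k=x^k-cd^{k-1}$ and $c=\alpha\nu\beta/(1-\beta)$. Equating the covariances of $y^{k+1}$ and $y^k$ gives
\[
A(\Sigma_x-cW)+(\Sigma_x-cW)^TA=\alpha\bigl(A\Sigma_xA+\Sigma_\xi\bigr).
\]
Both $cW$ and $\alpha A\Sigma_xA$ are $O(\alpha^2)$, which completes the proof.
\end{proof}

\end{document}
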